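# A Short Proof of the Convergence Rate of Sufficient Forecasting With a Diverging Number of Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The main theorem of Yu, Yao, and Xue (2022) gives a uniform rate for the local linear estimator of the sufficient forecasting (SF) function. This article gives a short proof and corrects one exponent. First, a single identity reduces the problem to weighted sums of the forecast errors. Second, one union bound controls these sums. When the number of factors grows more slowly than an explicit power of the sample size, this proves the published rate without its complexity assumption and without its last term. Third, for any number of factors, we obtain the rate and its underlying expansion with the exponent known for independent data. Fourth, we show by example that this exponent is attained and that the published exponent is false in general.

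**KEYWORDS:** Factor models; Forecasting; Generated covariates; Local linear regression; Strong mixing

## 1. Introduction

Factor models allow a large panel of predictors to enter a forecast through a few indices. The SF of Fan, Xue, and Yao (2017) estimates factors by principal components and combines them by sliced inverse regression. The target is then regressed nonparametrically on the resulting indices. This last step is delicate because the indices have already been fitted to the target.

Mammen, Rothe, and Schienle (2012) analyzed local linear regression on generated covariates for independent data, using empirical process theory under an entropy condition. Yu, Yao, and Xue (2022, henceforth YYX) adapted that analysis to mixing data. Their Theorem 3.4 is the rate studied here, and their Theorem 3.3 is the expansion behind it. Forzani, Rodriguez, and Sued (2023) treated kernel regression on estimated linear reductions of independent data in fixed dimension. Wu et al. (2026) studied regression on estimated covariates with sample splitting.

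First, we show that the SF needs much less than the general theory. We condition on the panel, which is independent of the forecast errors. The estimated indices then lie in a fixed linear space, however the directions were fitted. The local linear weights are Lipschitz in the indices, so one finite net of that space suffices. No entropy assumption, chaining, or theory of factor estimation enters this argument. To cover the entropy assumption of YYX as well, we sum the same bound over dyadic scales, which takes one further paragraph.

Second, we show that one exponent in YYX must be changed. Their theorem therefore cannot be proved as printed in every case. We prove the printed rate in explicit ranges and the corrected theorem for every number of factors.

The ingredients are classical. The form of the expansion is due to Mammen, Rothe, and Schienle (2012), and the basic properties of the weights are as in Tsybakov (2009, sec. 1.6). Discretizing an index parameter is familiar from single-index models (Härdle, Hall, and Ichimura 1993), and the dyadic sum is the chaining of Dudley (1967). Beyond textbook facts, we quote only a Bernstein inequality and a covariance inequality. Our comparison with the proof of YYX rests on their published description of it, as we have not seen their supplement.

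Section 2 recalls the problem and gives the basic identity. Section 3 states the results, and Section 4 concludes. All proofs follow in the supplementary materials.

## 2. Revisiting Sufficient Forecasting

### 2.1. Model and Estimator

We observe $T$ pairs $(x_t,y_{t+1})$ satisfying
$$x_t=Bf_t+u_t,\qquad y_{t+1}=g(r_t)+\epsilon_{t+1},\qquad r_t=\Phi'f_t .$$
Here $x_t\in\mathbb R^p$, $f_t\in\mathbb R^K$, and $r_t\in\mathbb R^L$. The number $L$ is fixed, while $p$ and $K$ may grow with $T$. The SF indices are $\hat r_t=\hat\Phi'\hat f_t$. The $\hat f_t$ are the principal components of $x_1,\dots,x_T$, scaled so that $\sum_t\hat f_t\hat f_t'=TI_K$. The columns of $\hat\Phi$ are the leading eigenvectors of the second-moment matrix of the means of $\hat f_t$ over $H$ equal slices of the ordered targets.

Write $|\cdot|$ for the maximum norm, and $\|s\|=\max_t|s_t|$ for an array $s=(s_1,\dots,s_T)$. Given a kernel $\mathcal K$ and a bandwidth $h$, put
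$$n=Th^L,\qquad k(u)=\prod_{j=1}^L\mathcal K(u_j),\qquad U(u)=(1,u')',\qquad \psi=kU .$$
The local linear weights at $z$ for covariates $s$ are
$$w_t(s,z)=\frac1n e_1'M(s,z)^{-1}\psi\Big(\frac{s_t-z}h\Big),\qquad M(s,z)=\frac1n\sum_t(\psi U')\Big(\frac{s_t-z}h\Big).$$
The feasible estimator, the oracle estimator, and the smoothed index error are
$$\hat g(z)=\sum_tw_t(\hat r,z)y_{t+1},\quad \tilde g(z)=\sum_tw_t(r,z)y_{t+1},\quad \hat\Delta(z)=\sum_tw_t(r,z)(\hat r_t-r_t).$$

### 2.2. The Published Statement

Let $I$ be the support of $r_t$, let $h\asymp T^{-\eta}$, and let $T^{-\delta}$ be the accuracy of $\hat r$. Theorems 3.3 and 3.4 of YYX assert that
$$\sup_{z\in I}|\hat g(z)-\tilde g(z)+\nabla g(z)'\hat\Delta(z)|=O_p(T^{-\kappa}),\tag{2.1}$$
$$\sup_{z\in I}|\hat g(z)-g(z)|=O_p\Big(\sqrt{T^{L\eta-1}\log T}+T^{-2\eta}+T^{-\delta}+T^{-\kappa}\Big),\tag{2.2}$$
for $\kappa=\min(\kappa_1,\kappa_2,\kappa_3)$ with $\kappa_2<\delta+\eta$, $\kappa_3<2\delta-\eta$, and
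$$\kappa_1<\delta-\eta+(1-L\eta)-(1+1/\gamma_1)b.\tag{2.3}$$
Here $b$ is the complexity exponent of Assumption D below, and $\gamma_1>0$ is such that the mixing coefficients satisfy $\alpha(i)\le\exp(-ci^{\gamma_1})$.

### 2.3. Connection to Fixed-Design Smoothing

Both quantities to be bounded are weighted sums of the same residuals.

**Proposition 2.1.** Let $\zeta_t=y_{t+1}-g(z)-\nabla g(z)'(\hat r_t-z)$. Whenever the weights are defined,
$$\hat g(z)-g(z)=\sum_tw_t(\hat r,z)\zeta_t,$$
$$\hat g(z)-\tilde g(z)+\nabla g(z)'\hat\Delta(z)=\sum_t\{w_t(\hat r,z)-w_t(r,z)\}\zeta_t .$$

## 3. Nonparametric Estimation

### 3.1. Assumptions

Throughout, $c$ and $C$ denote positive constants that do not depend on $T$, $p$, or $K$.

**Assumption A (Data-generating process).** The errors $\{\epsilon_{t+1}\}$ are independent of the panel $\{(f_t,u_t)\}$, have mean zero, and satisfy $E\exp(l|\epsilon_{t+1}|)\le C$ for some $l>0$. Both $\{r_t\}$ and $\{\epsilon_{t+1}\}$ are strictly stationary, with strong mixing coefficients $\alpha(i)\le Ce^{-ci}$.

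**Assumption B (Regularity).**

(i) The density of $r_t$ is bounded, and is bounded away from zero on its compact support $I$.

(ii) The function $g$ has a twice continuously differentiable extension to a neighborhood of $I$.

(iii) The kernel $\mathcal K$ is a Lipschitz density with compact support, scaled to lie in $[-1,1]$.

(iv) $h\asymp T^{-\eta}$ with $0<\eta<1/L$.

(v) $h^{-L}\int_Ik((x-z)/h)\,dx\ge c$ for all $z\in I$.

**Assumption C (Accuracy).** $\|\hat r-r\|=o_p(T^{-\delta})$ for some $\delta>\eta$.

**Assumption D (Complexity).** For each $j\le L$, with probability tending to one, $\hat r_{tj}=m_j(x_t)$ for all $t$ and some $m_j$ in a nonrandom class $\mathcal M_{T,j}$. For $0<\lambda\le T^{-\delta}$, this class is covered by $C\exp(\lambda^{-\alpha_j}T^{\xi_j})$ sup-norm balls of radius $\lambda$, where $0<\alpha_j\le2$. We put $b=\max_j(\delta\alpha_j+\xi_j)$ and $b_+=\max(b,0)$.

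*Remark 3.1.* Apart from B(v), these conditions are contained in the model and Assumptions 3.2 and 3.6–3.8 of YYX. Condition B(v) makes explicit a boundary requirement that their statement needs. At the tip of a cusp such as $\{0<x_1\le1,\ |x_2|\le e^{-1/x_1}\}$, the window is empty with probability tending to one, and $\hat g$ is undefined. The condition holds on rectangles for symmetric kernels, and on convex bodies when $\mathcal K(0)>0$. Without it, our proofs apply to the supremum over those $z$ that satisfy its inequality.

### 3.2. Estimation of the Forecasting Function

**Theorem 3.1.** Suppose Assumptions A–C hold, and let $D_T=K$. If Assumption D also holds, one may take $D_T=\min(K,T^{b_+})$. Put
$$R_T=T^{\eta-\delta}\sqrt{D_T\,T^{L\eta-1}}\,(\log T)^4 .$$
Then
$$\sup_{z\in I}|\hat g(z)-\tilde g(z)+\nabla g(z)'\hat\Delta(z)|=O_p\big(T^{-\delta-\eta}+T^{\eta-2\delta}+R_T\big),$$
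$$\sup_{z\in I}|\hat g(z)-g(z)|=O_p\Big(\sqrt{T^{L\eta-1}\log T}+T^{-2\eta}+T^{-\delta}+R_T\Big).$$

**Corollary 3.1.** Suppose Assumptions A–C hold.

(i) If $D_T=O(T^a)$ for some $a<\max\{2(\delta-\eta),\,1-(L+2)\eta\}$, then (2.2) holds with the term $T^{-\kappa}$ deleted.

(ii) Under Assumption D and for arbitrary $K$, both (2.1) and (2.2) hold with $\kappa_2\le\delta+\eta$, $\kappa_3\le2\delta-\eta$, and
$$\kappa_1<\delta-\eta+\tfrac12(1-L\eta-b_+).\tag{3.1}$$
If $(1+2/\gamma_1)b\ge1-L\eta$, this includes the whole published range (2.3).

*Remark 3.2.* With $D_T=K$, part (i) needs no complexity assumption. It covers every $K=T^{o(1)}$. At the usual bandwidth $\eta=1/(L+4)$, it covers $K=O(T^a)$ for all $a<2/(L+4)$. For $b\ge0$, the bound (3.1) is that of Mammen, Rothe, and Schienle (2012, Theorem 1), so geometric mixing costs nothing in the exponent.

### 3.3. Sharpness With Diverging $K$

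One convention is needed. Assumption 3.1(ii) of YYX asks that $T^{-1}\sum_tf_tf_t'=I_K$. As an almost sure identity, this contradicts their other assumptions. Stationarity would make $r_tr_t'$ periodic in $t$, and mixing would then make it constant, which a density excludes. We therefore read it as their population normalization $\operatorname{cov}(f_t)=I_K$. Theorem 3.1 uses neither version.

**Proposition 3.1.** There is a sequence of models with $L=1$, $H=2$, and $K=\lfloor T^{0.15}\rfloor$ that satisfies Assumptions A–D and Assumptions 3.1–3.3 and 3.6–3.8 of YYX, with $\eta=0.4$, $\gamma_1=1$, any $\delta\in(0.4,0.425)$, and any $b>0.15$. In these models, the SF estimator satisfies
$$T^{1/4}\{\hat g(0)-g(0)\}\to_p-c_*\qquad\text{for some }c_*>0 .$$

For $\delta=0.42$ and $b=0.155$, the published conditions allow $\kappa=0.3$. Then (2.2) would give $O_p(T^{-0.3}\sqrt{\log T})$, which is false. The expansion (2.1) fails too, since it implies (2.2). In contrast, the right side of (3.1) tends to $1/4$ as $\delta\uparrow0.425$ and $b\downarrow0.15$, so it is exact in this example.

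## 4. Conclusion

The rate of the SF follows from three facts: local linear weights reproduce affine functions, they are Lipschitz in the covariates, and the forecast errors are independent of the panel. Fitting the directions to the target adds only the term $R_T$. This term is negligible when $K$ grows moderately, but it can determine the rate otherwise.

## Supplementary Materials

Sections S.1 and S.2 contain the whole proof of the theorem. Section S.3 gives the counterexample. We write $d=T^{-\delta}$, $\rho=d/h\to0$, and $\ell=\log T$, and take $T$ large. Note that $n$ grows as a positive power of $T$. Fix a $(d/T)$-net $G\subset I$ with at most $T^C$ points.

### S.1. Two Lemmas

We quote two inequalities for a sequence $(X_i)$ with $\alpha(i)\le Ce^{-ci}$. The first (Davydov 1968) is
$$|\operatorname{cov}(X_i,X_j)|\le C\alpha(|i-j|)^{1/2}(EX_i^4\,EX_j^4)^{1/4}.$$
The second is Theorem 2 of Merlevède, Peligrad, and Rio (2009). If the $X_i$ are centered and bounded by $A$, then for $N\ge2$ and $x>0$,
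$$P\Big(\Big|\sum_{i\le N}X_i\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{N\nu^2+A^2+xA\log^2N}\Big),\tag{S.1}$$
where $\nu^2=\sup_i\{\operatorname{var}X_i+2\sum_{j>i}|\operatorname{cov}(X_i,X_j)|\}$. Their mixing condition has no prefactor $C$, but ours can be absorbed into $c$ because $\alpha\le1/4$.

**Lemma S.1 (Weights).** The following holds on an event that depends only on the panel and has probability tending to one. For each $z\in I$ there is a set $W(z)\subset\{t:|r_t-z|\le3h\}$ of size at most $Cn$ such that, for all arrays $s,\tilde s$ within $2d$ of $r$, the weights exist, vanish off $W(z)$, and satisfy
$$|w_t(s,z)|\le\frac Cn,\qquad |w_t(s,z)-w_t(\tilde s,z)|\le\frac{C\|s-\tilde s\|}{nh}.$$

*Proof.* We have $EM(r,z)=\int UU'\,d\mu_z$, where $\mu_z$ has a bounded density on $[-1,1]^L$ and mass at least $c$, by B(i) and B(v). For a unit vector $a$, the slab $\{|a'U|\le\tau\}$ has mass at most $C\tau$. A small fixed $\tau$ therefore gives $\lambda_{\min}(EM(r,z))\ge c$.

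Let $\varphi$ be an entry of $\psi U'$ or the indicator of $[-2,2]^L$. The variables $\varphi((r_t-z)/h)$ are bounded, and their lag-$i$ covariances are at most $C\min(h^L,e^{-ci})$ in absolute value. Hence $\nu^2\le Ch^L\ell$. For fixed $\tau>0$, (S.1) shows that their sum deviates from its mean by $\tau n$ with probability at most $2\exp(-c_\tau n/\ell^2)$.

Take a union bound over $G$. Uniformly in $z\in G$, we get $M(r,z)=EM(r,z)+o_p(1)$, and with probability tending to one the sets $W(z)=\{t:|r_t-z|\le2h\}$ have at most $Cn$ elements.

The rest is deterministic. Let $z\in G$, and let $s,\tilde s$ be within $3d\le h$ of $r$. Only dates in $W(z)$ contribute, and $\psi$ and $\psi U'$ are bounded and Lipschitz. Thus $M(s,z)-M(\tilde s,z)=O(\|s-\tilde s\|/h)=O(\rho)$, so all these matrices have bounded inverses. Both inequalities follow, using $M^{-1}-\tilde M^{-1}=M^{-1}(\tilde M-M)\tilde M^{-1}$. For general $z$, take a nearest $z_0\in G$, put $W(z)=W(z_0)$, and use
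$$w_t(s,z)=w_t(s+z_0-z,\ z_0).\tag{S.2}$$
∎

**Lemma S.2 (Errors).** Let $m\ge\ell$. Consider at most $e^m$ nonrandom vectors $a\in[-1,1]^T$, each with at most $Cn$ nonzero entries. With probability at least $1-C/T$, we have $\max_t|\epsilon_{t+1}|\le C\ell$ and
$$\max_a\Big|\sum_ta_t\epsilon_{t+1}\Big|\le C\min\big\{\sqrt{nm}+m\ell^3,\ \sqrt{nm}\,\ell^2\big\}.$$

*Proof.* Replace by zero each error that exceeds $2\ell/l$ in absolute value. With probability at least $1-C/T$, nothing changes. Recentering the truncated errors changes each by $O(1/T)$, and hence each sum by $O(1)$.

List the nonzero terms of a sum in time order. Their mixing coefficients are still at most $\alpha(i)$, and $\nu^2\le C$ by Davydov's inequality. By (S.1), the sum exceeds $C(\sqrt{nm}+m\ell^3)$ in absolute value with probability at most $2e^{-2m}$. A union bound gives the first estimate. Each sum is also at most $Cn\ell$, and $\min(m\ell^3,n\ell)\le\sqrt{nm}\,\ell^2$ gives the second. ∎

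### S.2. Proofs of the Main Results

*Proof of Proposition 2.1.* By definition, $\sum_tw_t(s,z)U((s_t-z)/h)'=e_1'$. That is, the weights sum to one and annihilate $s_t-z$. Taking $s=\hat r$ gives the first identity. Taking $s=r$ gives $\sum_tw_t(r,z)\zeta_t=\tilde g(z)-g(z)-\nabla g(z)'\hat\Delta(z)$. Subtraction gives the second. ∎

*Proof of Theorem 3.1.* Condition on a panel in the event of Lemma S.1. By independence, the law of the errors is unchanged. All bounds below are uniform over such panels. Put $N(s,z)=\sum_tw_t(s,z)\epsilon_{t+1}$.

*Step 1: Reduction.* When $\|\hat r-r\|\le d$, Taylor's theorem gives $|\zeta_t-\epsilon_{t+1}|\le C(h^2+d)$ on $W(z)$. By Proposition 2.1 and Lemma S.1, uniformly in $z$,
$$\begin{aligned}\hat g-g&=N(\hat r,z)+O(h^2+d),\\ \hat g-\tilde g+\nabla g'\hat\Delta&=N(\hat r,z)-N(r,z)+O(dh+d^2/h).\end{aligned}\tag{S.3}$$
It remains to show that, uniformly in $z$,
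$$N(r,z)=O_p(\sqrt{\ell/n}),\qquad N(\hat r,z)-N(r,z)=O_p(R_T).$$

By Lemma S.1 and (S.2), moving $s$ or $z$ by $d/T$ changes $N$ by at most $C\rho T^{-1}\max_t|\epsilon_{t+1}|=O_p(\rho\ell/T)$. This is negligible. We may therefore restrict $z$ to $G$ and replace $\hat r$ by any array within $d/T$ of it.

Lemma S.2 with $a_t=nw_t(r,z)/C$ and $m=C\ell$ gives the first claim.

Next consider at most $e^m$ pairs $(s,\tilde s)$, $m\ge\ell$, that are determined by the panel, lie within $d$ of $r$, and satisfy $\|s-\tilde s\|\le\lambda$. Apply Lemma S.2 with $a_t=nh\{w_t(s,z)-w_t(\tilde s,z)\}/(C\lambda)$. With probability at least $1-C/T$,
$$\max_{(s,\tilde s)}\max_{z\in G}|N(s,z)-N(\tilde s,z)|\le C\frac\lambda h\sqrt{\frac mn}\,\ell^2.\tag{S.4}$$

*Step 2: The bound with $K$.* The array $\hat r$ lies in the space $\{(A'\hat f_t)_{t\le T}:A\in\mathbb R^{K\times L}\}$. This space is determined by the panel and has dimension at most $KL$. By comparison of volumes, its part within $d$ of $r$ contains a $(d/T)$-net of at most $(1+4T)^{KL}$ points. Pair each point with $r$, and apply (S.4) with $\lambda=d$ and $m=CK\ell$. The bound is $C\rho\sqrt{K/n}\,\ell^{5/2}$, which proves the theorem for $D_T=K$.

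*Step 3: The bound with $b$.* Let $\mathcal S$ consist of the arrays generated by the classes of Assumption D that lie within $d$ of $r$. It contains $\hat r$ with probability tending to one. Since $\alpha_j\le2$, it has $2^{-i}d$-nets $\mathcal S_i\subset\mathcal S$ with $\log\#\mathcal S_i\le C4^iT^{b_+}$. Take $\mathcal S_0=\{r\}$ and $J=\lceil\log_2T\rceil$.

Let $s^i$ be a point of $\mathcal S_i$ nearest to $\hat r$. Apply (S.4) to all pairs in $\mathcal S_i\times\mathcal S_{i-1}$ at distance at most $\lambda=3\cdot2^{-i}d$, with $m=C4^iT^{b_+}\ell$. The powers of two cancel. Outside an event of probability $CJ/T$,
$$|N(s^J,z)-N(r,z)|\le\sum_{i=1}^J|N(s^i,z)-N(s^{i-1},z)|\le CJ\rho\sqrt{T^{b_+}/n}\,\ell^{5/2}.$$
Since $\|s^J-\hat r\|\le d/T$, the proof is complete. ∎

*Proof of Corollary 3.1.* If $a<2(\delta-\eta)$, then $R_T=o(n^{-1/2})$. If $a<1-(L+2)\eta$, then $R_T=o(d)$. Under (3.1), $R_T=o(T^{-\kappa_1})$. The last assertion follows by subtracting the right sides of (2.3) and (3.1). ∎

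### S.3. Proof of Proposition 3.1

We add irrelevant factors that let each observation with $r_t\in[0,h]$ pull its own fitted index in the direction of its error.

*Step 1: The model.* Let $T$ be even, $h=T^{-0.4}$, $n=T^{0.6}$, and $v^2=T^{0.35}$, so that $v^2/n=T^{-1/4}$. Use the twice continuously differentiable kernel $\mathcal K(u)=\frac{35}{32}(1-u^2)_+^3$.

Independently at each date, draw a fair coin and independent uniform variables
$$r_t\in[-\sqrt3,\sqrt3],\qquad \sigma_t\in\{\pm1\},\qquad J_t\in\{2,\dots,K\}.$$
Call $(t,t+1)$ a *pair* if its coins show heads and then tails. Pairs are disjoint. In each pair, overwrite $(r_{t+1},\sigma_{t+1},J_{t+1})$ by $(r_t,-\sigma_t,J_t)$. Set
$$f_t=r_te_1+A_t\sigma_te_{J_t},\qquad A_t=\begin{cases}v,&t\text{ unpaired and }r_t\in[0,h],\\ v_0,&t\text{ paired and }|r_t|\ge1,\\0,&\text{otherwise.}\end{cases}$$
Choose $v_0$ so that $\operatorname{cov}(f_t)=I_K$. Since $v^2h\to0$, we have $v_0^2\asymp K$ and $v_0=o(v)$.

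Take $u_t=0$, $p\ge T$, and any loadings satisfying Assumption 3.1 of YYX. Let $y_{t+1}=r_t+\epsilon_{t+1}$, with independent errors uniform on $\{1/4\le|x|\le1/2\}$.

The process is stationary and 2-dependent. With $|\cdot|_2$ the Euclidean norm,
$$E|f_t|_2^4\le C(K^2+v^4h)\le CK^2,\qquad E(|f_t|_2^2\mid y_{t+1})\le C(K+v^2h)\le CK,$$
where the second bound uses $P(r_t\in[0,h]\mid y_{t+1})\le2h$. Only the accuracy and complexity assumptions remain to be checked.

*Step 2: The SF indices.* Let $F_1=r,F_2,\dots,F_K\in\mathbb R^T$ be the factor series, and let $Y=(Y_1,Y_2)$ hold the indicators of the lower and upper slices. Let $S$ be the set of dates with $A_t=v$, and put $S_j=\{t\in S:J_t=j\}$. Chebyshev's inequality and a union bound give
$$\max_{j\ge2}\big||F_j|_2^2/T-1\big|=o_p(1),\qquad \max_{j\ge2}\#S_j=O_p(n/K),$$
the exceptional probabilities being $O(K^2/T)$ and $O(K^2/n)$.

With probability tending to one, the sample median of the targets lies in $(-1/8,1/8)$. Then the slice of $t\in S$ is given by the sign of $\epsilon_{t+1}$, and the two dates of a pair with $|r_t|\ge1$ share a slice. Pairs therefore cancel in the following inner products. For $x\in\{r,Y_1,Y_2\}$ and $j\ge2$,
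$$F_j'x=v\sum_{t\in S_j}\sigma_tx_t+O(v_0),\tag{S.5}$$
where the last term accounts for pairs cut by the ends of the sample.

Given the coins and all $r_t,J_t,\epsilon_{t+1}$, the signs on $S$ are independent and fair. Hoeffding's inequality gives $\max_{j\ge2}|F_j'x|=O_p(v\sqrt{n\ell/K})$. The vectors $F_2,\dots,F_K$ have disjoint supports, so the projection $Q$ onto their span satisfies
$$\|Qx\|=O_p(d_0),\qquad d_0=v^2T^{-1}\sqrt{n\ell/K}\asymp T^{-0.425}\sqrt\ell .$$

Since $u_t=0$, the estimated factors span the same space as the true ones. The projection onto it is $P=Q+\bar r\bar r'/|\bar r|_2^2$, with $\bar r=r-Qr$. By the definition of the SF, $\hat r$ is a multiple of $PYa$ with length $\sqrt T$, where $a$ is the leading unit eigenvector of $Y'PY$.

Now $Y'r/T\to_p\mu=\mu_0(-1,1)'$, where $\mu_0=E(r_t1\{y_{t+1}>0\})>0$. Hence $Y'PY/T\to_p\mu\mu'$. With the sign that aligns $\hat r$ with $r$, we get $a\to_p\mu/|\mu|_2$ and $\beta:=\bar r'Ya/|\bar r|_2^2\to_p|\mu|_2$. Since $PYa=QYa+\beta(r-Qr)$,
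$$\hat r=\hat c\,(r+Qx^*),\qquad x^*=Ya/\beta-r,\qquad \hat c=1+O_p(d_0).\tag{S.6}$$
The estimate of $\hat c$ follows from $|\hat r|_2^2=T$ and $|r|_2^2=T+O_p(\sqrt T)$. Moreover, uniformly on $S$,
$$x_t^*=\operatorname{sign}(\epsilon_{t+1})/(2\mu_0)+o_p(1).\tag{S.7}$$

Thus $\|\hat r-r\|=O_p(d_0)$. This bound also holds for $\hat r-r$ as a linear function on the whole support of $f_t$, because each point of that support has at most one nonzero coordinate beyond the first, of size at most $v$. Accuracy therefore holds for every $\delta\in(0.4,0.425)$.

The linear functions within $d$ of $r$ are covered by $(1+2d/\lambda)^K\le\exp(2Kd/\lambda)$ balls of radius $\lambda$. Complexity therefore holds with $\alpha_1=1$ and $\xi_1=b-\delta$, for every $b>0.15$.

*Step 3: The error at zero.* Fix $\delta=0.42$ and put $V(s)=n^{-1}\sum_t\psi(s_t/h)\epsilon_{t+1}$. By (S.3),
$$\hat g(0)-g(0)=e_1'M(\hat r,0)^{-1}V(\hat r)+O_p(d).$$
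The proof of Lemma S.1 shows that $M(\hat r,0)$ converges in probability to a diagonal matrix with positive diagonal. It suffices to show that $T^{1/4}V(\hat r)$ converges to a negative multiple of $e_1$.

Expand $\psi(s_t/h)$ to first order about $r_t/h$, writing $\dot\psi$ for the derivative. The constant term is $V(r)=O_p(\sqrt{\ell/n})$ by Lemma S.2. For $\|s-r\|\le d$, the remainders are $O(\rho^2)$, vanish off $W(0)$, and are $(C/h)$-Lipschitz in $s$. The net in Step 2 of the proof of Theorem 3.1 and Lemma S.2 bound their contribution by $O_p(\rho^2\sqrt{K/n}\,\ell^4)=O_p(T^{-0.265}\ell^4)$.

In the linear term, the part $(\hat c-1)r$ of (S.6) contributes $O_p(d_0)$. Also $(Qx)_t=0$ when $|r_t|\le h$ and $t\notin S$. Hence
$$V(\hat r)=\hat c\,\Lambda(x^*)+o_p(T^{-1/4}),\qquad \Lambda(x)=\frac1{nh}\sum_{t\in S}\dot\psi(r_t/h)\epsilon_{t+1}(Qx)_t .$$
For $x\in\{r,Y_1,Y_2\}$, (S.5) and $n=Th$ give
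$$T^{1/4}\Lambda(x)=\frac1n\sum_{j\ge2}\frac T{|F_j|_2^2}\sum_{t,i\in S_j}\sigma_t\sigma_i\,\dot\psi(r_t/h)\epsilon_{t+1}x_i+O_p(v_0/v).$$
Given everything but the signs, the sum of the terms with $t\ne i$ has mean zero and variance $O_p(n^{-2}\sum_j(\#S_j)^2)=O_p(1/K)$. Only the diagonal remains. By linearity in $x$ and (S.7),
$$T^{1/4}\Lambda(x^*)=\frac1{2\mu_0n}\sum_{t\in S}\dot\psi(r_t/h)|\epsilon_{t+1}|+o_p(1).$$
The leading term has variance $O(1/n)$. Its mean is a fixed positive multiple of $\int_0^1\dot\psi(u)\,du=-\mathcal K(0)e_1$, as required. ∎
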